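\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\agr}{\operatorname{agr}}
\allowdisplaybreaks

\begin{document}

\title{Coded Caching with Private Demands and Caches: Order-Optimal Load with Quasi-Polynomial Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies coded caching with private demands and caches, for $N$ files, $K$ users and caches of $M$ files. We use the model of Gholami, Wan, Sun, Ji and Caire, in which the demands are independent and uniform and the composition of the broadcast is public. The virtual users scheme for this model has subpacketization $\binom{NK}{MK}$. Gholami \emph{et al.} reduced it at the price of a larger load, by means of a two-server private information retrieval (PIR) scheme with independent queries, download cost $O(\sqrt N)$ and subpacketization $2^{\Theta(\sqrt N\log N)}$.
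For every $M\ge1$ and $C\ge 1+1/N$, we construct a scheme with load at most $CN/M$ whose subpacketization $F$ satisfies $\log F=O(\log (NK)+\log^2(NK)/\log C)$.
We then prove that for all $K\ge2$ the optimal load is within a factor of $5$ of $(N-M)/\max\{1,M\}$. Hence an order-optimal load is achievable with quasi-polynomial subpacketization for all $M\le N-1$.
Finally, we prove a matching bound on the subpacketization of one-shot schemes, in which the placement is uncoded and each missing packet is decoded from one XOR. If $M$ and $N/M$ both grow polynomially with $N$, and $2\le K\le N^{O(1)}$, the least $\log F$ in this class is $\Theta(\log^2N/\log C)$, for $C$ from $1+N^{-c}$ to $N^c$ with a small constant $c>0$.
For PIR with uniform demand and independent queries, and any fixed small $\epsilon>0$, we achieve download cost $(2+\epsilon)\sqrt N$ with subpacketization $N^{O(\epsilon^{-1}\log N)}$, and download cost $O(N^{1/2+\epsilon})$ with subpacketization $N^{O(1/\epsilon)}$. Both exponents are order optimal among one-shot schemes.
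\end{abstract}

\section{Introduction}
In the coded caching system of Maddah-Ali and Niesen (MAN)~\cite{MAN}, a server with $N$ files broadcasts to $K$ users, each of which has stored $M$ files' worth of data in advance. One coded packet can serve many users, and as a result the load stays below $N/M$ however large $K$ is. The MAN scheme obtains this gain by cutting each file into $\binom{K}{KM/N}$ packets. The number of packets per file is called the subpacketization.

Many schemes with smaller subpacketization are described by placement delivery arrays (PDAs)~\cite{PDA}. Constructions have been obtained from hypergraphs~\cite{SZG}, from the Ruzsa--Szemer\'edi graphs of~\cite{AMS} (see~\cite{STD}), and from Cartesian products~\cite{WCWC}; a recent table is given in~\cite{WPCWC}. On the converse side, the subpacketization of the MAN scheme is minimal among PDAs with exactly the MAN load~\cite{CJTY}, and lower bounds for random placement with clique-cover delivery appear in~\cite{SJTLD}. Cache privacy leads to a regime in which the memory ratio $M/N$ is polynomially small and the load must nevertheless stay close to $N/M$. We are not aware of an earlier construction with quasi-polynomial subpacketization and load $O(N/M)$ in that regime.

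\subsection{Coded caching with private demands and caches}
Demand privacy was formulated by Wan and Caire~\cite{WC}. It can be achieved by hiding the real users among $NK$ virtual ones~\cite{WC,Kamath}, or by caching privacy keys~\cite{YT}. Later works sharpened the tradeoff~\cite{GRKDK,XCCX} or added file privacy~\cite{FLK}. These works do not require the caches to remain private after the delivery.

Gholami, Wan, Sun, Ji and Caire~\cite{GWSJC} added that requirement. They showed that the virtual users scheme satisfies it, with subpacketization $\binom{NK}{MK}$. This scheme was known to be order optimal except when $N>K$ and $M<N/K$. Their main construction~\cite[Theorems 5 and 7]{GWSJC} combines the MAN scheme with a two-server private information retrieval (PIR) scheme. For integers $s$ and $t$ it achieves the memory, load and subpacketization
\begin{align}
M=\frac{Nt}{K}+\Big(1-\frac tK\Big)s,\qquad R=\frac{N-s}{s+1}\cdot\frac{K-t}{t+1},\qquad F=\binom Kt\binom Ns, \label{eq:old}
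\end{align}
and they take $s$ of order $\sqrt N$. For $1\le M\le N/2$, the load in~\eqref{eq:old} exceeds $N/M$ by a factor $\Omega(\min\{K,N/M\})$, because $s\le M$ and $t\le KM/N$. They left open a converse for the caching problem and the design of suitable PIR schemes with smaller subpacketization.

\subsection{Brief review of PIR with independent queries}
In two-server PIR~\cite{CGKS}, a user retrieves a file so that neither server learns which one. The construction of~\cite{GWSJC} needs, in addition, a uniform demand and independent queries (UDIQ). The UDIQ scheme of~\cite[Theorem 7]{GWSJC} has total download cost about $2\sqrt N$ and subpacketization $2^{\Theta(\sqrt N\log N)}$. A lower bound of order $\sqrt N$ is stated in~\cite[Theorem 8]{GWSJC} for uniformly distributed queries.

If the queries are uniform elements of a group and the demand is their sum, UDIQ PIR with one-bit files is the generalized addressing problem in the simultaneous messages model~\cite{BGKL,PRS}. There, a lower bound of order $\sqrt N$ is classical. The protocol of Ambainis and Lokam~\cite{AL} can be read as a UDIQ scheme with subpacketization one and download cost $O(N^{0.73})$, for $N$ a power of two.

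\subsection{Contributions}
\begin{itemize}
\item For $M\ge1$ and any fixed $C>1$, we construct a scheme with private demands and caches, load at most $CN/M$, and subpacketization $(NK)^{O(\log NK)}$ (Theorem~\ref{thm:scheme}). Compared with~\eqref{eq:old}, this removes the extra factor in the load and the exponential dependence on $K$ and $\sqrt N$ at the same time. The constants in the exponent are large, so the gain in subpacketization is asymptotic.
\item For $K\ge2$ and arbitrary codes, we determine the optimal load within a factor of $5$ (Theorem~\ref{thm:load}). This settles the case $M<N/K$. Under uncoded placement the gap is at most $1+1/M$ (Theorem~\ref{thm:uncoded}). The bounds also hold for UDIQ PIR with arbitrary query distributions.
\item We prove a lower bound on the subpacketization of one-shot schemes (Theorem~\ref{thm:sub}). This class contains~\eqref{eq:old} and all PDA-based virtual users schemes. When $M$ and $N/M$ grow polynomially with $N$ and $2\le K\le N^{O(1)}$, the bound matches our construction up to a constant factor in $\log F$ (Corollary~\ref{cor:tight}).
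\item For UDIQ PIR with download cost $(2+\epsilon)\sqrt N$, where $\epsilon>0$ is fixed, we reduce the subpacketization to $N^{O(\log N)}$. This exponent is order optimal among one-shot schemes (Corollary~\ref{cor:pir}).
\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:model} gives the model and recalls the tools that we use. Section~\ref{sec:results} states the results and derives their corollaries, and Section~\ref{sec:conclusion} concludes. The four theorems are proved in the appendices.

\subsection{Notation convention}
We write $[n]=\{1,\dots,n\}$ and $W_{\mathcal D}=(W_n:n\in\mathcal D)$. The symbols $\log$ and $\ln$ denote the binary and natural logarithms, and $\mathcal H$ is the binary entropy function. The number of positions at which two words $\mathbf u,\mathbf v$ agree is $\agr(\mathbf u,\mathbf v)$. All random variables have finite range. Throughout, $N\ge2$, $0\le M\le N$ and $\mu=M/N$.

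\section{System Model}\label{sec:model}
\subsection{Problem formulation}
The files $W_1,\dots,W_N$ are independent and uniform on $\{0,1\}^B$.

\emph{Placement phase.} The server draws metadata $\mathscr M_1,\dots,\mathscr M_K$, which may be correlated. User $k$ stores $Z_k=(\mathscr M_k,\phi_k(\mathscr M_k,W_{[N]}))$.

\emph{Delivery phase.} The demand vector $\mathbf d=(d_1,\dots,d_K)$ is uniform on $[N]^K$ and independent of $\mathscr M_{[K]}$. The server computes a header $J$ from $(\mathbf d,\mathscr M_{[K]})$, possibly at random, and broadcasts $X=(J,\psi(J,W_{[N]}))$. The triple $(\mathbf d,\mathscr M_{[K]},J)$ is independent of the library.

The header formalizes the assumption of~\cite{GWSJC} that the broadcast carries its own metadata, that is, its composition. Our converse bounds for caching rely on this assumption. They do not cover models in which the composition of the broadcast may be encrypted.

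\emph{Decoding and privacy.} For every $k\in[K]$ we require $H(W_{d_k}|d_k,Z_k,X)=0$ and
\begin{align}
I(\mathbf d;X|d_k,Z_k)=0,\qquad I(\mathscr M_{[K]};X|d_k,Z_k)=0. \label{eq:privacy}
\end{align}

\emph{Objective.} A scheme has memory $M$ and load $R$ if $H(Z_k|\mathscr M_k)\le MB$ for all $k$ and $H(X|J)\le RB$. As in~\cite{GWSJC}, the size of the metadata is neglected. The infimum of $R$ over all schemes with memory $M$ and all $B$ is denoted by $R^\star$. The placement is \emph{uncoded} if each $\phi_k$ outputs a subset of the library bits, selected by $\mathscr M_k$.

\begin{definition}[One-shot scheme]\label{def:oneshot}
In a one-shot scheme with subpacketization $F$, each file is cut into $F$ packets of equal size. Each cache is a set of packets selected by $\mathscr M_k$, and $\psi$ outputs a list of XORs of packets selected by $J$. Every packet of $W_{d_k}$ that user $k$ lacks is the only packet that it lacks in some XOR of the list. For these schemes, load $R$ means that the expected length of the list is at most $RF$.
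\end{definition}
No symmetry is assumed: a cache may treat different files differently, and the XORs may have different sizes.

\subsection{Review of PIR under the UDIQ condition}
A user with demand $d$ sends a query $Q_i$ to server $i\in\{1,2\}$, where $(d,Q_1,Q_2)$ is independent of the library. The answer to a query $q$ is a function $A_i(q)$ of the library. Whenever $(d,Q_1,Q_2)=(n,q_1,q_2)$ has positive probability, $A_1(q_1)$ and $A_2(q_2)$ must determine $W_n$. The download costs are $R_{D_i}=H(A_i(Q_i)|Q_i)/B$, and their sum is the total download cost.

\begin{definition}[UDIQ scheme~\cite{GWSJC}]\label{def:udiq}
The scheme is a UDIQ PIR scheme if $d$ is uniform on $[N]$ and $d,Q_1,Q_2$ are pairwise independent.\footnote{The independence of $Q_1$ and $Q_2$ refers to the joint distribution in which $d$ is random. This is the property that is verified and used in the proofs of~\cite{GWSJC}.}
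\end{definition}
The terms uncoded placement and one-shot are applied to PIR by regarding the first answer as the cache and the second as the broadcast.

\subsection{Review of PDAs and virtual users}
We use the following form of the definition in~\cite{PDA}. A \emph{PDA} is an array of stars and symbols such that
\begin{align}
\text{if distinct cells $(f,v)$ and $(f',v')$ hold the same symbol, then $(f',v)$ holds a star.} \label{eq:pda}
\end{align}
In particular, such cells lie in different rows and columns. The next lemma is the virtual users argument of~\cite{Kamath} and~\cite[Theorems 3 and 6]{GWSJC}. We include its proof for completeness.

\begin{lemma}\label{lem:virtual}
Suppose that a PDA has $NK$ columns, $F$ rows, at most $\mu F$ stars in each column, and at most $RF$ distinct symbols. Then there is a one-shot scheme with private demands and caches, memory $M$, load $R$ and subpacketization $F$. For $K=1$ it is a one-shot UDIQ PIR scheme with download costs at most $(M,R)$.
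\end{lemma}
\begin{proof}
Index the files by $\mathbb Z_N$, the packets $W_{n,f}$ of a file by the rows, and the columns by $[K]\times\mathbb Z_N$. Let the $\mathscr M_k$ be independent and uniform on $\mathbb Z_N$. User $k$ stores $W_{n,f}$, for all $n$, whenever row $f$ has a star in column $(k,\mathscr M_k)$. The header consists of $J_k=d_k-\mathscr M_k$ for $k\in[K]$. Assign the file $n(v)=j+J_k$ to column $v=(k,j)$. For each symbol, send the XOR of $W_{n(v),f}$ over the cells $(f,v)$ that hold it. The column of user $k$ is assigned the file $d_k$, so~\eqref{eq:pda} gives one-shot decoding.

Fix the library and $(d_k,\mathscr M_k)$. Then $X$ is a function of $(J_i)_{i\ne k}$. This vector is uniform given $\mathbf d$, and it is also uniform given $\mathscr M_{[K]}$. Since the library is independent of $(\mathbf d,\mathscr M_{[K]})$, both conditions in~\eqref{eq:privacy} follow. For $K=1$, take $Q_1=\mathscr M_1$ and $Q_2=J_1$.
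\end{proof}
In this scheme the memory and load bounds hold for every realization, and the header has only $K\lceil\log N\rceil$ bits.

\section{Main Results}\label{sec:results}
\subsection{New construction}
The following theorem is proved in Appendix~\ref{app:scheme}.

\begin{theorem}\label{thm:scheme}
Let $K\ge1$, $1\le M\le N$ and $C\ge1+1/N$, and put $a=\lceil12\log(2NK)\rceil$. There is a one-shot scheme with private demands and caches that has memory $M$, load $CN/M$, and subpacketization $F$ with
\begin{align}
\log F\le 17a+\frac{32a^2}{\ln C}. \label{eq:upper}
\end{align}
There is also a one-shot UDIQ PIR scheme with download costs at most $(M,CN/M)$ that satisfies~\eqref{eq:upper} with $K=1$.
\end{theorem}

\begin{remark}[Idea of the construction]
The PDA has two layers. In the inner layer a packet is a binary string, and each column owns $a$ of its coordinates. A symbol is formed by erasing these coordinates and recording their old values, as in~\cite{PDA,SZG}. The sets owned by different columns have small intersections, so strings of length $O(\log NK)$ suffice. Such sets are familiar from Nisan--Wigderson designs~\cite{NW} and from the Ruzsa--Szemer\'edi graphs of~\cite{FLNRRS,GKK}. Used alone, this layer has a load that exceeds $1/\mu$ by a factor exponential in $a$.

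The outer layer, which is the new step, removes this loss. It runs $T$ copies of the inner layer on overlapping windows of one longer string, and all copies share their symbols. The load is divided by $T$. Each additional copy adds only about $2^{-a}$ to the memory ratio, so the loss of the inner layer is paid just once. Disjoint windows would need a string of length proportional to $T$, which is exponential in $a$. We show that length $O(a^2)$ suffices for fixed $C$, because only an exponential moment of the overlaps has to be controlled.
\end{remark}

\subsection{Converse bounds on the load}
In~\cite{GWSJC}, a UDIQ PIR scheme is used to build a private caching scheme. We first observe that every private caching scheme contains one.

\begin{lemma}\label{lem:reduction}
Consider a scheme with private demands and caches for $K\ge2$ users. Put $U=(d_1,\mathscr M_1)$, $d=d_2$, $Q_1=\mathscr M_2$ and $Q_2=J$, with the answers $A_1(q)=\phi_2(q,W_{[N]})$ and $A_2(q)=\psi(q,W_{[N]})$. Given any value of $U$, this is a UDIQ PIR scheme. Its download costs, averaged over $U$, are at most $(M,R)$. Uncoded placement and the one-shot property are inherited.
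\end{lemma}
\begin{proof}
Given $U$, the cache $Z_1$ is a function of the library, so it is independent of $(\mathbf d,\mathscr M_{[K]},J)$. Thus~\eqref{eq:privacy} for $k=1$ gives $I(d_2;J|U)=I(\mathscr M_2;J|U)=0$. Moreover, $d_2$ is uniform and independent of $(U,\mathscr M_2)$. The remaining claims restate the decoding, memory and load constraints for user $2$.
\end{proof}

In the rest of the paper, an \emph{$(M,R)$ scheme} is either a scheme with private demands and caches for $K\ge2$ users with memory $M$ and load $R$, or a UDIQ PIR scheme with download costs at most $(M,R)$. The next two theorems are proved in Appendices~\ref{app:load} and~\ref{app:uncoded}.

\begin{theorem}\label{thm:load}
Every $(M,R)$ scheme satisfies, for all integers $s\ge1$,
\begin{align}
R+\frac{s^2}{N}M&\ge s-\frac{s(s-1)}{2N}, \label{eq:A}\\
M+\frac{s^2}{N}R&\ge s-\frac{s(s-1)}{2N}. \label{eq:B}
\end{align}
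Consequently $R\ge (N-M)/(4M+2)$. Moreover, for all $K\ge2$,
\begin{align}
\frac15\cdot\frac{N-M}{\max\{1,M\}}\le R^\star\le\frac{N-M}{\max\{1,M\}}. \label{eq:five}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:uncoded}
Every $(M,R)$ scheme with uncoded placement and arbitrary delivery satisfies
\begin{align}
R\ge\frac{N-M}{M+1}.
\end{align}
\end{theorem}

If $M\to\infty$ and $M/N\to0$, the load in Theorem~\ref{thm:scheme} is therefore within a factor $(1+o(1))C$ of the optimum under uncoded placement, and within $(4+o(1))C$ of $R^\star$. For other memory sizes we have the following.

\begin{corollary}\label{cor:order}
For all $K\ge2$ and $0\le M\le N-1$, a load of at most $20R^\star$ is achievable with subpacketization $(NK)^{O(\log NK)}$, where the implied constant is absolute.
\end{corollary}
\begin{proof}
If $M<1$, broadcast the library; by~\eqref{eq:five}, $N\le2(N-M)\le10R^\star$. If $1\le M\le N/2$, use Theorem~\ref{thm:scheme} with $C=2$; its load is $2N/M\le4(N-M)/M\le20R^\star$. If $M>N/2$, cut each file into $\ell=\lfloor 1/(2-2\mu)\rfloor\le N$ equal parts. Every user stores the first $\ell-1$ parts. Serve the last part by Theorem~\ref{thm:scheme} with memory ratio $1/2$ and $C=2$. The total memory ratio is $1-1/(2\ell)\le\mu$, and the load is $4/\ell\le16(1-\mu)$. By~\eqref{eq:A} with $s=1$, this is at most $16R^\star$.
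\end{proof}

\begin{remark}[The price of cache privacy]
With private demands alone, the privacy key scheme~\cite{YT} has load at most $K$ at $M=1$. By~\eqref{eq:five}, private caches force a load of at least $(N-1)/5$ at the same memory, already for two users.
\end{remark}

\begin{remark}[Consequences for PIR]
Theorem~\ref{thm:load} gives $(R_{D_1}+\frac12)(R_{D_2}+\frac14)\ge N/4$. Hence every UDIQ PIR scheme has total download cost at least $\sqrt N-\frac34$, whatever its query distributions. With uncoded placement, Theorem~\ref{thm:uncoded} raises this to $2\sqrt{N+1}-2$. It also shows that the pairs $(s,\frac{N-s}{s+1})$ of~\cite[Theorem 7]{GWSJC} are exactly optimal in that class.
\end{remark}

\subsection{Converse bound on the subpacketization}
Our last theorem shows that a one-shot scheme needs many packets even if it only approximates the load $N/M$. It is proved in Appendix~\ref{app:sub}.

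\begin{theorem}\label{thm:sub}
Consider a one-shot $(M,R)$ scheme with subpacketization $F$. Suppose that $0<M<N$, $R>1$ and $\theta:=R/(N-M)\le1/2$, and put
\begin{align}
\lambda=\log\frac{RM}{N-M}+\theta\log\frac NM+\mathcal H(\theta). \label{eq:lambda}
\end{align}
Then $\lambda>0$ and
\begin{align}
\log(NF)\ge\frac{\log^2R}{2\lambda}-\frac{\log R}{2}. \label{eq:lower}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $0<\alpha\le1/2$. Let $N$ be sufficiently large, and suppose that
\begin{align*}
2\le K\le N^{1/\alpha},\qquad N^\alpha\le M\le N^{1-\alpha},\qquad 1+N^{-\alpha/2}\le C\le N^{\alpha^2/4}.
\end{align*}
The least subpacketization $F^\star$ of a one-shot scheme with private demands and caches, memory $M$ and load $CN/M$ satisfies
\begin{align}
\log F^\star=\Theta\Big(\frac{\log^2N}{\log C}\Big),
\end{align}
with constants depending only on $\alpha$. The same holds for one-shot UDIQ PIR with download costs at most $(M,CN/M)$.
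\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:scheme}, since $a=O(\log N)$ and $\log C\le\log N$. For the lower bound take $R=CN/M$, so that $N^\alpha\le R\le N$ and $\theta\le2N^{-7\alpha/8}$. Then
\begin{align*}
\lambda-\log C=\log\frac1{1-\mu}+\theta\log\frac1\mu+\mathcal H(\theta)=O(N^{-7\alpha/8}\log N).
\end{align*}
As $\log C\ge N^{-\alpha/2}$, we have $\lambda=(1+o(1))\log C$. By~\eqref{eq:lower} and $\log C\le\frac{\alpha^2}{4}\log N$,
\[
\log F^\star\ge(1-o(1))\frac{\alpha^2\log^2N}{2\log C}-\frac32\log N\ge\Big(\frac18-o(1)\Big)\frac{\alpha^2\log^2N}{\log C}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:pir}
Let $N$ be sufficiently large and $1+N^{-1/5}\le c\le N^{1/50}$. The least subpacketization of a one-shot UDIQ PIR scheme with total download cost at most $2c\sqrt N$ is $2^{\Theta(\log^2N/\log c)}$, with absolute constants. In particular, for fixed $0<\epsilon\le1/50$, it is $N^{\Theta(\epsilon^{-1}\log N)}$ at cost $(2+\epsilon)\sqrt N$, and $N^{\Theta(1/\epsilon)}$ at cost $2N^{1/2+\epsilon}$.
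\end{corollary}
\begin{proof}
For achievability, use Theorem~\ref{thm:scheme} with $M=c\sqrt N$ and $C=c^2$. Conversely, given a scheme with total download cost at most $2c\sqrt N$, put $M=\max\{R_{D_1},c\sqrt N/2\}$. Since $R_{D_1}R_{D_2}\le c^2N$ and $R_{D_2}\le2c\sqrt N$, its download costs are at most $(M,c^2N/M)$. Also $N^{2/5}\le M\le N^{3/5}$ for large $N$. Apply Corollary~\ref{cor:tight} with $\alpha=2/5$ and $C=c^2$.
\end{proof}

\begin{remark}[Some slack in the load is necessary]
At the exact point $R=(N-M)/(M+1)$, formula~\eqref{eq:lambda} simplifies to $\lambda=(\log N)/(M+1)$. For $M=\lfloor\sqrt N\rfloor$, Theorem~\ref{thm:sub} then gives $\log F=\Omega(\sqrt N\log N)$. Thus no one-shot scheme with exactly the download costs of~\cite[Theorem 7]{GWSJC} improves the order of its exponent at this point.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For at least two users, we determined the optimal load of coded caching with private demands and caches within a factor of $5$. For $M\le N-1$, we achieved its order with quasi-polynomial subpacketization. For one-shot schemes in the range of Corollary~\ref{cor:tight}, we also determined the order of $\log F^\star$ as a function of the load. Our lower bound on the subpacketization does not cover coded placement or joint decoding of several transmissions, and it remains open whether these allow load $O(N/M)$ with polynomial subpacketization in that range. The asymptotic gap of $4$ in the load for general codes also remains open.

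\appendices

\section{Proof of Theorem~\ref{thm:scheme}: New Construction}\label{app:scheme}
\begin{lemma}\label{lem:array}
Let $a,b,T,K'$ be positive integers with $K'\le2^{a/4}$. There is a PDA with $K'$ columns, $F=T2^{16ab}$ rows and at most $(2^a/T)F$ symbols, in which the fraction of stars in each column is at most
\begin{align}
2^{-a/6}+(T-1)2^{-a}\Big(1+\frac1b\Big)^a. \label{eq:stars}
\end{align}
\end{lemma}
\begin{proof}
\emph{Two lists of words.} Fix $\mathbf c\in[16]^a$ and let $\mathbf c'$ be uniform on $[16]^a$. Then $\E\,5^{\agr(\mathbf c,\mathbf c')}=(5/4)^a$, so Markov's inequality gives
\begin{align*}
\Pr\big(\agr(\mathbf c,\mathbf c')>a/4\big)\le(5/4)^a\,5^{-a/4}=(125/256)^{a/4}<2^{-a/4}.
\end{align*}
We can therefore choose $\mathbf c_1,\dots,\mathbf c_{K'}\in[16]^a$ greedily so that
\begin{align}
\agr(\mathbf c_v,\mathbf c_{v'})\le a/4\quad\text{for all }v\ne v'. \label{eq:inner}
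\end{align}
Two independent uniform words $\mathbf w,\mathbf w'\in[b]^a$ satisfy $\E\,2^{\agr(\mathbf w,\mathbf w')}=(1+1/b)^a$. By averaging, there are $\mathbf w_1,\dots,\mathbf w_T\in[b]^a$, not necessarily distinct, with
\begin{align}
\frac1T\sum_{t\in[T]}\sum_{t'\ne t}2^{\agr(\mathbf w_t,\mathbf w_{t'})}\le(T-1)\Big(1+\frac1b\Big)^a. \label{eq:outer}
\end{align}

\emph{The array.} Let $\Omega=[a]\times[b]\times[16]$. For $t\in[T]$ and $v\in[K']$, define the window $\mathcal E_t$ and its subset $\mathcal S_{v,t}$ by
\begin{align*}
\mathcal E_t=\{(i,w_{t,i},h):i\in[a],\,h\in[16]\},\qquad
\mathcal S_{v,t}=\{(i,w_{t,i},c_{v,i}):i\in[a]\}.
\end{align*}
The rows are the pairs $(\mathbf x,t)\in\{0,1\}^\Omega\times[T]$. The cell in row $(\mathbf x,t)$ and column $v$ holds a star if at least one of the following holds:
\begin{itemize}
\item[(S1)] $\mathbf x$ has at most $a/4$ ones on $\mathcal S_{v,t}$;
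\item[(S2)] for some $t'\ne t$, $\mathbf x$ is zero on $\mathcal S_{v,t'}\setminus\mathcal E_t$.
\end{itemize}
Otherwise it holds the symbol $(\mathbf y,\mathbf z)\in\{0,1\}^\Omega\times\{0,1\}^a$. Here $\mathbf y$ is obtained from $\mathbf x$ by setting the coordinates in $\mathcal S_{v,t}$ to zero, and $z_i$ is the value of $\mathbf x$ at $(i,w_{t,i},c_{v,i})$. The symbol does not record $t$, so there are at most $2^{16ab+a}=(2^a/T)F$ symbols.

\emph{The PDA property.} Suppose that two distinct cells $((\mathbf x,t),v)$ and $((\mathbf x',t'),v')$ hold the symbol $(\mathbf y,\mathbf z)$. The string $\mathbf y$ is zero on $\mathcal S_{v,t}$, and it agrees with $\mathbf x'$ outside $\mathcal S_{v',t'}$. Hence
\begin{align}
\mathbf x'\text{ is zero on }\mathcal S_{v,t}\setminus\mathcal S_{v',t'}. \label{eq:zero}
\end{align}
If $t\ne t'$, then~\eqref{eq:zero} and $\mathcal S_{v',t'}\subseteq\mathcal E_{t'}$ show that the cell $((\mathbf x',t'),v)$ satisfies (S2). If $t=t'$, then $v\ne v'$, because $(\mathbf y,\mathbf z,t,v)$ determines $\mathbf x$. By~\eqref{eq:inner}, $|\mathcal S_{v,t}\cap\mathcal S_{v',t}|\le a/4$. So~\eqref{eq:zero} shows that the cell $((\mathbf x',t'),v)$ satisfies (S1). This proves~\eqref{eq:pda}.

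\emph{The number of stars.} Fix $v$ and choose a row $(\mathbf x,t)$ uniformly. The number $Y$ of ones of $\mathbf x$ on $\mathcal S_{v,t}$ is binomial with parameters $a$ and $1/2$. Thus (S1) has probability at most
\begin{align*}
3^{a/4}\,\E\,3^{-Y}=(16/27)^{a/4}\le2^{-a/6},
\end{align*}
where we used $(16/27)^3\le1/4$. Next, $|\mathcal S_{v,t'}\setminus\mathcal E_t|=a-\agr(\mathbf w_t,\mathbf w_{t'})$. By the union bound and~\eqref{eq:outer}, the probability of (S2) is at most the second term of~\eqref{eq:stars}.
\end{proof}

To prove the theorem, apply Lemma~\ref{lem:array} with
\begin{align*}
K'=NK,\qquad a=\lceil12\log(2NK)\rceil,\qquad b=\Big\lceil\frac{2a}{\ln C}\Big\rceil,\qquad T=\Big\lceil\frac{2^a\mu}{C}\Big\rceil.
\end{align*}
Then $K'\le2^{a/4}$ and $2^a/T\le C/\mu$. We also have $(T-1)2^{-a}\le\mu/C$ and $(1+1/b)^a\le\sqrt C$, so the second term of~\eqref{eq:stars} is at most $\mu/\sqrt C$. For the first term, $\mu\ge1/N$ and $C\ge1+1/N$ give
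\begin{align*}
\mu\Big(1-\frac1{\sqrt C}\Big)\ge\frac\mu2\Big(1-\frac1C\Big)\ge\frac1{2N(N+1)}\ge\frac1{4N^2}\ge2^{-a/6}.
\end{align*}
Each column therefore has at most $\mu F$ stars. Since $T\le2^a$, we have $\log F\le a+16ab\le17a+32a^2/\ln C$. Lemma~\ref{lem:virtual} completes the proof.

\section{Proof of Theorem~\ref{thm:load}: Converse Bound on the Load}\label{app:load}
In this and the following appendices we work with the variables $(U,d,Q_1,Q_2)$ of Lemma~\ref{lem:reduction}. For a UDIQ PIR scheme, $U$ is constant. We denote by $\pi_u$ the distribution of $Q_1$ given $U=u$.

\subsection{Proof of~\eqref{eq:A} and~\eqref{eq:B}}
The argument is an averaged cut-set bound, in the spirit of~\cite{MAN,BGKL}. Draw $(U,Q_2)$, and then draw $s$ independent samples $(V_1,D_1),\dots,(V_s,D_s)$ from the distribution of $(Q_1,d)$ given $(U,Q_2)$. Pairwise independence has two consequences.

First, the $D_i$ are independent and uniform given $(U,Q_2)$. Thus the set $\mathcal D=\{D_1,\dots,D_s\}$ satisfies $\E|\mathcal D|\ge s-\binom s2/N$.

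Second, $Q_2,V_1,\dots,V_s$ are mutually independent given $U$, and each $V_i$ has distribution $\pi_U$. Therefore
\begin{align}
\Pr(D_i=n\mid U=u,V_{[s]}=v_{[s]})
&=\sum_{q}\Pr(Q_2=q\mid U=u)\Pr(d=n\mid U=u,Q_1=v_i,Q_2=q)\nonumber\\
&=\Pr(d=n\mid U=u,Q_1=v_i)=\frac1N. \label{eq:uniform}
\end{align}

Fix an outcome of the experiment, with $Q_2=q$ and $V_i=v_i$, and take entropies over the library alone. Put $A=(A_1(v_1),\dots,A_1(v_s))$ and $\delta_n=I(W_n;A|W_{[n-1]})$. The numbers $\delta_n$ are nonnegative, depend only on $v_{[s]}$, and satisfy $\sum_n\delta_n\le\sum_iH(A_1(v_i))$. Since $A$ and $A_2(q)$ determine $W_{\mathcal D}$,
\begin{align*}
H(A_2(q))\ge H(W_{\mathcal D}|A)\ge\sum_{n\in\mathcal D}H(W_n|A,W_{[n-1]})\ge|\mathcal D|B-\sum_{i=1}^s\delta_{D_i}.
\end{align*}
Now average over the experiment. The left side has mean at most $RB$. By~\eqref{eq:uniform}, each $\delta_{D_i}$ has mean at most $sMB/N$. This proves~\eqref{eq:A}. Definition~\ref{def:udiq} is symmetric in the two servers, so exchanging them proves~\eqref{eq:B}.

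\subsection{Proof that $R\ge(N-M)/(4M+2)$}
Put $\nu=(M+\frac12)/N$. The claim is that $R\ge(1-\mu)/(4\nu)$. If $\nu\ge1/4$, it follows from~\eqref{eq:A} with $s=1$. If $M\le1/2$, then~\eqref{eq:B} with $s=1$ gives $R\ge N/2$, which suffices. In the remaining case, $\nu^2\le\nu/4\le\mu$. Let $s$ be an integer nearest to $1/(2\nu)$. Then~\eqref{eq:A} gives
\begin{align*}
R\ge s-\nu s^2=\frac1{4\nu}-\nu\Big(s-\frac1{2\nu}\Big)^2\ge\frac{1-\nu^2}{4\nu}\ge\frac{1-\mu}{4\nu}.
\end{align*}

\subsection{Proof of~\eqref{eq:five}}
For $M\ge2$, the lower bound follows from $4M+2\le5M$. For $N\le5\max\{1,M\}$, it follows from~\eqref{eq:A} with $s=1$. Assume now that $M<2$ and $N>5\max\{1,M\}$, and rewrite~\eqref{eq:B} as
\begin{align*}
R\ge\frac{N(s-M)}{s^2}-\frac{s-1}{2s}.
\end{align*}
If $M\le1$, the choice $s=2$ gives $R\ge(N-1)/4\ge N/5$. If $1<M<2$, choose $s\in\{2,3,4\}$ with $\frac25\le\frac Ms\le\frac35$. Then $M(s-M)/s^2\ge\frac6{25}$, and $N/M>5$ yields
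\begin{align*}
R\ge\frac{6N}{25M}-\frac38\ge\frac N{5M}+\frac15-\frac38\ge\frac{N-M}{5M}.
\end{align*}

The upper bound is known. Load $N-M$ is achieved by storing the same fraction $\mu$ of every file at all users and broadcasting the rest. For load $(N-M)/M$, put $K'=NK$. The MAN array with parameter $t\in\{0,\dots,K'\}$ has star fraction $t/K'$ and $\binom{K'}{t+1}/\binom{K'}t$ symbols per row~\cite{MAN,PDA}. For rational $\mu>0$, stack copies of these arrays, with disjoint symbols, so that parameter $t$ occupies a fraction $\binom{K'}t\mu^t(1-\mu)^{K'-t}$ of the rows. The star fraction is $\mu$, and the number of symbols per row is
\begin{align*}
\sum_t\binom{K'}{t+1}\mu^t(1-\mu)^{K'-t}\le\frac{1-\mu}\mu.
\end{align*}
Apply Lemma~\ref{lem:virtual}. In both schemes, an irrational $\mu$ is approached from below.

\section{Proof of Theorem~\ref{thm:uncoded}: Uncoded Placement}\label{app:uncoded}
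We adapt the acyclic index coding argument of~\cite{WTP,YMA} to a single broadcast and sampled caches. Let $\mathcal Z(v)$ be the set of bit positions returned for the first query $v$. For a position $\beta$, put $\mu_{u,\beta}=\Pr(\beta\in\mathcal Z(Q_1)\mid U=u)$. The mean of $\mu_{U,\beta}$ over $U$ and the $NB$ positions is at most $\mu$.

Fix $(U,Q_2)=(u,q)$. Independently for each $n\in[N]$, draw $V_n$ from the distribution of $Q_1$ given $(U,Q_2,d)=(u,q,n)$. Then $A_1(V_n)$ and $A_2(q)$ determine $W_n$. Order the files uniformly at random. Call a bit of $W_n$ \emph{new} if it lies neither in $\mathcal Z(V_n)$ nor in any $\mathcal Z(V_{n'})$ with $n'$ preceding $n$.

A receiver that knows $A_2(q)$ and all the bits that are not new can decode the files in order. Indeed, each bit in $\mathcal Z(V_n)$ either belongs to a file preceding $n$ or is not new. Hence $H(A_2(q))$ is at least the number of new bits.

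Let $\beta$ be a position in $W_n$, and let $t_\beta$ be the number of $n'\ne n$ with $\beta\in\mathcal Z(V_{n'})$. If $\beta\notin\mathcal Z(V_n)$, then $\beta$ is new with probability $1/(1+t_\beta)$ over the order. The variable $t_\beta$ is independent of $V_n$. Given $(u,q)$, the demand is uniform and $Q_1$ has distribution $\pi_u$, so
\begin{align*}
\E\,t_\beta\le\sum_{n'\in[N]}\Pr(\beta\in\mathcal Z(Q_1)\mid U=u,Q_2=q,d=n')=N\mu_{u,\beta}.
\end{align*}
By Jensen's inequality, $\beta$ is new with probability at least
\begin{align*}
\frac{\Pr(\beta\notin\mathcal Z(Q_1)\mid U=u,Q_2=q,d=n)}{1+N\mu_{u,\beta}}.
\end{align*}
Average over $q$ given $U=u$. Since each query is independent of $d$ given $U$, the numerator becomes $1-\mu_{u,\beta}$. Summing over $\beta$ and averaging over $U$, we get
\begin{align*}
RB\ge\sum_\beta\E\,\frac{1-\mu_{U,\beta}}{1+N\mu_{U,\beta}}\ge NB\,\frac{1-\mu}{1+N\mu}=B\,\frac{N-M}{M+1},
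\end{align*}
because $(1-z)/(1+Nz)$ is convex and decreasing on $[0,1]$.

\section{Proof of Theorem~\ref{thm:sub}: Converse Bound on the Subpacketization}\label{app:sub}
We sample several caches that are served by the same XOR. If the load is close to $N/M$, they turn out to be nearly independent. On the other hand, almost all of them contain one common packet, which is unlikely for independent caches unless there are many packets. A different entropy argument for induced matchings appears in~\cite{AMS}.

\subsection{Sampling an XOR}
Let $\mathcal Z(v)\subseteq[N]\times[F]$ be the set of packets returned for the first query $v$. Let $\mathcal X_1(q),\mathcal X_2(q),\dots$ be the sets of packets in the XORs returned for the second query $q$. Choose $f$ uniformly from $[F]$, independently of everything else, and put $P=(d,f)$. Given $U$, the packet $P$ is uniform on $[N]\times[F]$, and $P,Q_1,Q_2$ are pairwise independent.

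Put $\mu_{u,p}=\Pr(p\in\mathcal Z(Q_1)\mid U=u)$ and $\mu_0=\E\,\mu_{U,P}\le\mu$. The event $\mathsf E=\{P\notin\mathcal Z(Q_1)\}$ has probability $1-\mu_0$. On $\mathsf E$, let $L$ be the least index with
\begin{align}
\mathcal X_L(Q_2)\setminus\mathcal Z(Q_1)=\{P\}. \label{eq:L}
\end{align}
For $g=(u,q,l)$, define $w(g)=F\cdot\Pr(\mathsf E,L=l\mid U=u,Q_2=q)$.

Draw $G$ from the distribution of $(U,Q_2,L)$ given $\mathsf E$, and denote its first coordinate by $\bar U$. Given $G=g$, draw $(V_0,P_0),(V_1,P_1),\dots$ independently from the distribution of $(Q_1,P)$ given $\mathsf E$ and $(U,Q_2,L)=g$. We claim that
\begin{align}
\E\,\frac1{w(G)}\le\frac R{1-\mu},\qquad
\Pr(P_0=p\mid G=g)\le\frac1{Nw(g)},\qquad
\Pr(V_0=v\mid G=g)\le\frac{\pi_u(v)}{w(g)}. \label{eq:three}
\end{align}
For the first bound, note that
\begin{align*}
\Pr(G=g)=\frac{\Pr(U=u,Q_2=q)\,w(g)}{F(1-\mu_0)},
\end{align*}
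and that the expected number of XORs is at most $RF$. The second bound holds because $\Pr(P=p\mid U=u,Q_2=q)=1/(NF)$. For the third, observe that $(v,q,l)$ determines $P$ by~\eqref{eq:L}, and hence determines $f$. Thus
\begin{align*}
\Pr(Q_1=v,\mathsf E,L=l\mid U=u,Q_2=q)\le\pi_u(v)/F.
\end{align*}

We also record the distribution of $(\bar U,P_0,V_0)$. By the independence of $P$ and $Q_1$ given $U$,
\begin{align}
\Pr(\bar U=u,P_0=p)&=\Pr(U=u,P=p)\,\frac{1-\mu_{u,p}}{1-\mu_0}, \label{eq:law1}\\
\Pr(V_0=v\mid\bar U=u,P_0=p)&=\frac{\pi_u(v)}{1-\mu_{u,p}}\quad\text{if }p\notin\mathcal Z(v), \label{eq:law2}
\end{align}
and the latter probability is zero otherwise.

\subsection{Three entropy estimates}
Put $\kappa=-\E\log\pi_{\bar U}(V_0)$. This number is finite, and it is unchanged if $V_0$ is replaced by any $V_j$. We prove that
\begin{align}
H(V_0|\bar U,P_0)&\ge\kappa-\log\frac1{1-\mu}, \label{eq:e1}\\
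H(V_1|G)&\ge\kappa-\log\frac R{1-\mu}, \label{eq:e2}\\
H(V_1|\bar U,P_0)&\le\kappa-\log\frac R{1-\mu}+\lambda. \label{eq:e3}
\end{align}

By~\eqref{eq:law2}, Jensen's inequality and~\eqref{eq:law1},
\begin{align*}
\kappa-H(V_0|\bar U,P_0)=\E\log\frac1{1-\mu_{\bar U,P_0}}\le\log\E\,\frac1{1-\mu_{\bar U,P_0}}\le\log\frac1{1-\mu_0},
\end{align*}
which gives~\eqref{eq:e1}. The third bound in~\eqref{eq:three} gives $\kappa-H(V_1|G)\le\E\log(1/w(G))$. Jensen's inequality and the first bound in~\eqref{eq:three} then give~\eqref{eq:e2}.

For~\eqref{eq:e3}, note that $\kappa-H(V_1|\bar U,P_0)$ is the relative entropy of $(\bar U,P_0,V_1)$ with respect to $(\bar U,P_0,V')$, where $V'$ has distribution $\pi_{\bar U}$ given $(\bar U,P_0)$. The packet $P_0$ occurs in the XOR specified by $G$, and $P_1$ is the only packet of this XOR outside $\mathcal Z(V_1)$. By~\eqref{eq:three},
\begin{align*}
\eta:=\Pr(P_0\notin\mathcal Z(V_1))=\Pr(P_0=P_1)\le\E\,\frac1{Nw(G)}\le\theta.
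\end{align*}
On the other hand, \eqref{eq:law1} and the concavity of $z(1-z)$ give
\begin{align*}
\Pr(P_0\in\mathcal Z(V'))=\frac{\E[\mu_{U,P}(1-\mu_{U,P})]}{1-\mu_0}\le\mu_0\le\mu.
\end{align*}
Apply the data processing inequality to the indicator that the packet is cached. Since $\eta\le\theta\le1/2$, we obtain
\begin{align*}
\kappa-H(V_1|\bar U,P_0)\ge(1-\eta)\log\frac1\mu-\mathcal H(\eta)\ge(1-\theta)\log\frac1\mu-\mathcal H(\theta)=\log\frac R{1-\mu}-\lambda,
\end{align*}
which is~\eqref{eq:e3}.

\subsection{The joint entropy of the sampled caches}
The pairs $(V_j,P_j)$ are independent and identically distributed given $G$, and $G$ determines $\bar U$. Hence, by~\eqref{eq:e2} and~\eqref{eq:e3}, for every $j\ge0$,
\begin{align*}
I(V_0;V_{[j]}|\bar U,P_0)&\le H(V_{[j]}|\bar U,P_0)-H(V_{[j]}|G,P_0,V_0)\\
&\le jH(V_1|\bar U,P_0)-jH(V_1|G)\le j\lambda.
\end{align*}
Together with exchangeability and~\eqref{eq:e1}, this gives
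\begin{align*}
H(V_{j+1}|\bar U,V_{[j]})=H(V_0|\bar U,V_{[j]})\ge H(V_0|\bar U,P_0,V_{[j]})\ge\kappa-\log\frac1{1-\mu}-j\lambda.
\end{align*}
Summing over $j=0,\dots,m-1$, we get
\begin{align}
H(V_{[m]}|\bar U)\ge m\kappa-m\log\frac1{1-\mu}-\binom m2\lambda. \label{eq:jointlow}
\end{align}
In the other direction, $P_0$ takes at most $NF$ values, so~\eqref{eq:e3} gives
\begin{align}
H(V_{[m]}|\bar U)\le H(P_0)+mH(V_1|\bar U,P_0)\le\log(NF)+m\kappa-m\log\frac R{1-\mu}+m\lambda. \label{eq:jointup}
\end{align}
Comparing~\eqref{eq:jointlow} and~\eqref{eq:jointup}, we find that for every integer $m\ge0$,
\begin{align}
\log(NF)\ge m\log R-\frac{m(m+1)}2\lambda. \label{eq:final}
\end{align}
Since $R>1$, letting $m\to\infty$ shows that $\lambda>0$. Put $z=(\log R)/\lambda$. The right side of~\eqref{eq:final} is a concave function of a real variable $m$, and it equals $\lambda z(z-1)/2$ at both $m=z-1$ and $m=z$. The choice $m=\lfloor z\rfloor$ therefore gives $\log(NF)\ge\lambda z(z-1)/2$, which is~\eqref{eq:lower}.

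\end{document}
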